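# Bargaining with an Unknown Learner: the Online Coase Theorem at Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfers let the victim of an externality buy a change of behavior from the party that causes it. Scheid et al. (2024b) showed that this restores efficiency between two bandit learners, provided that the downstream player knows a bound $Ct^\kappa$ on the upstream player's regret over windows of $t$ rounds. We remove this requirement and determine the optimal downstream regret. We give a one-parameter family of policies that use no information about the upstream learner. When his bound fails with probability at most $1/t$, every downstream policy is matched in worst-case regret, up to a universal constant, by one member of this family, simultaneously for all upstream regret bounds. With $K$ arms, horizon $T\ge K^2$ and $C\ge1$, the minimax regret is then of order
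$$\min\Big\{T,\ K\sqrt T+K^{\frac{1-\kappa}{2-\kappa}}(CT)^{\frac1{2-\kappa}}+\sqrt C\,T^{\frac{1+\kappa}2}\Big\}.$$
For fixed $K$, $C$ and $\kappa>0$, it equals $(2+o(1))\sqrt C\,T^{(1+\kappa)/2}$. We also find the optimal exponent of $T$ for larger failure probabilities.

## 1 Introduction

An *externality* arises when one party's decisions change another's payoff and no payment accounts for it. Coase (1960) argued that, once property rights are assigned, the parties can bargain their way to an efficient outcome. Scheid et al. (2024b) proved a version of this claim for two players who learn their utilities from bandit feedback. A small example shows the main difficulty.

**Example 1.** An upstream firm can pollute, for a mean profit of $1$, or use one of $K-1$ clean processes, each with mean profit $1/2$. A downstream firm earns $1$ when the river is clean and $0$ otherwise. Any offer above $1/2$ for a clean process ought to be accepted. However, the downstream firm does not know this threshold. After a refusal, it cannot tell whether its offer was too low or the other firm is still learning.

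The policy `BELGIC` of Scheid et al. (2024b) resolves this ambiguity by taking the constants $C,\kappa$ of the upstream regret bound as inputs. They set both the thresholds of its tests and the premium that it pays. Yet these constants describe another party's private algorithm, which leads to the following question.

<p align="center"><i>How well can one bargain with a learner without knowing how fast he learns?</i></p>

We answer it in the same model, with three sets of results.

- We design a policy, `CLEAR`, that needs no upstream constants and handles any sublinear regret modulus. Its bound has no logarithmic factor. Suitably tuned, its leading term has $\sqrt C$ in place of $C\log T$ (Theorem 1).
- We show that the single parameter of `CLEAR` traces every achievable trade-off between fast and slow upstream learners (Theorem 2). We obtain the minimax regret in $(K,C,\kappa,T)$ (Corollary 1), its leading constant, and its exponent at every confidence level (Theorem 3).
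- We show that ordinary no-regret behavior suffices for welfare efficiency if a rate is known, and does not suffice otherwise (Corollary 2).

## 2 Setup and the Known Guarantee

### 2.1 Bandit game with transfers

Both players have the action set $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. At round $t\le T$, the downstream player (she) makes an offer $(\tilde a_t,\tau(t))\in\mathcal A\times\mathbb R_+$ and chooses an arm $B_t$. The upstream player (he) sees the offer and chooses $A_t$. He *accepts* if $A_t=\tilde a_t$, in which case she pays him $\tau(t)$. Otherwise he *refuses*.

He receives a reward with mean $v^{\rm up}(A_t)$, and she receives a reward $X_{A_t,B_t}(t)$ with mean $v^{\rm down}(A_t,B_t)$. Reward vectors are i.i.d. over rounds and independent of the players' randomization. She observes $A_t$ and her own reward. We write $D=\max v^{\rm down}-\min v^{\rm down}$.

**Regrets.** The smallest transfer that makes $a$ a best response, and her optimal utility, are
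$$\tau^\star_a=\max_{a'}v^{\rm up}(a')-v^{\rm up}(a),\qquad \mu^\star=\max_{a,b}\{v^{\rm down}(a,b)-\tau^\star_a\}.$$
His regret at round $t$ is
$$g_t=\max_a\{v^{\rm up}(a)+\mathbf 1_{\{a=\tilde a_t\}}\tau(t)\}-v^{\rm up}(A_t)-\mathbf 1_{\{A_t=\tilde a_t\}}\tau(t)\ \ge0,$$
and $\mathfrak R^{\rm up}=\mathbb E\sum_t g_t$. The downstream and social welfare regrets are
$$\mathfrak R^{\rm down}=\mathbb E\sum_{t=1}^T\big[\mu^\star-v^{\rm down}(A_t,B_t)+\mathbf 1_{\{A_t=\tilde a_t\}}\tau(t)\big],$$
$$\mathfrak R^{\rm sw}=\mathbb E\sum_{t=1}^T\big[\mu^\star-v^{\rm down}(A_t,B_t)+\tau^\star_{A_t}\big].$$
The last summand is the gap between the maximum of $v^{\rm up}+v^{\rm down}$ and its value at $(A_t,B_t)$. In a fixed game, policies indexed by the horizon are *welfare efficient* if $\mathfrak R^{\rm sw}=o(T)$.

### 2.2 Assumptions on the upstream player

A *modulus* is a nondecreasing function $\rho:\{1,2,\dots\}\to\mathbb R_+$ such that $\rho(t)/t$ is nonincreasing. Let $\zeta>0$.

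**H1.** $v^{\rm up}$ takes values in $[0,1]$.

**H2$(\rho,\zeta)$.** Let $s\ge0$ and $t\ge1$ be integers with $s+t\le T$. Suppose that the downstream policy fixes a price list $(\tau_a)\in[0,2]^K$ by the end of round $s$, and offers $\tau(l)=\tau_{\tilde a_l}$ for $s<l\le s+t$. Then
$$\mathbb P\Big(\sum_{l=s+1}^{s+t}g_l>\rho(t)\Big)\le t^{-\zeta}.$$

Scheid et al. (2024b) assume this with $\rho(t)=Ct^\kappa$ and $\kappa\in[0,1)$. As in their proofs, the window is deterministic and the price list may depend on earlier rounds.

**The known bound.** Let `Bandit-Alg` be any bandit algorithm on $K^2$ arms. Let $\mathfrak R_{\rm B}$ be the supremum, over $\hat\tau\in[0,1]^K$, of its $T$-round regret on the rewards $X_{a,b}-\hat\tau_a$. For $0<\beta<\alpha(1-\kappa)$, the main theorem of Scheid et al. (2024b) bounds the downstream regret of `BELGIC` by
$$\mathfrak R_{\rm B}+O\Big((1+C+D)\log T\,\big(T^{\frac{1+\kappa}2}+KT^\alpha+KT^{1-\alpha\zeta}\big)+T^{1-\beta}\Big).\tag{1}$$
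We display the two factors $K$, which appear in their proof though not in their statement.

## 3 Online Property Game with an Unknown Learner

### 3.1 Downstream player's procedure

The policy `CLEAR` (Coasean Learning by Estimation, Audits and Raises) is built from majority votes. The procedure $\mathtt{Test}(a,p,\ell)$ offers $(a,p)$ for $\ell$ rounds, with $B_t$ arbitrary. It returns *yes* if at least $\ell/2$ offers are accepted, and *no* otherwise.

The first phase estimates each $\tau^\star_a$ and audits the estimate with two long tests. A failed audit proves that the upstream player has incurred substantial regret, which justifies starting again with twice as much time. The second phase runs `Bandit-Alg` and adds a premium proportional to the number of refusals so far. The premium is common to all arms, so `Bandit-Alg` is never restarted.

> **Algorithm 1: `CLEAR`$(n)$**
>
> **Input:** $K$, $T$, an integer $n\ge\sqrt T$, and `Bandit-Alg`. Set $m_i=2^in$, $\eta_i=Km_i/T$ and $\varepsilon_i=m_i/T$.
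>
> 1. For *epoch* $i=0,1,\dots$:
>    - If $\eta_i>1/16$, *give up*: offer zero in all remaining rounds.
>    - Otherwise compute $\hat\tau_a=\mathtt{Search}(a,m_i,\eta_i)$ for each $a\in\mathcal A$. If all $K$ audits pass, go to step 2.
> 2. For *stage* $j=0,1,\dots$, repeat the following until $2m_j$ offers of this stage are refused or the game ends:
>    - Let $(a,b)$ be the current recommendation of `Bandit-Alg`. Offer $(a,\hat\tau_a+\varepsilon_j)$ and play $b$.
>    - On acceptance, feed $X_{a,b}(t)-\hat\tau_a$ to `Bandit-Alg` and request a new recommendation. On refusal, keep the current one.

> **Algorithm 2: `Search`$(a,m,\eta)$**
>
> 1. Set $p=w=1/2$.
> 2. While $w>\eta$: run $\mathtt{Test}(a,p,\lceil m\eta/w\rceil)$. Set $p\leftarrow p-w/4$ on *yes* and $p\leftarrow p+w/4$ on *no*. Then set $w\leftarrow3w/4$.
> 3. *Audit:* run both $\mathtt{Test}(a,p+2\eta,m)$ and $\mathtt{Test}(a,(p-2\eta)_+,m)$. The audit passes if the first returns *yes*, and either the second returns *no* or $p\le2\eta$.
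> 4. Return $p$.

**Theorem 1.** *Assume H1, and let the downstream player run `CLEAR`$(n)$.*

*(i) For every modulus $\rho$ and every $\zeta>0$ such that H2$(\rho,\zeta)$ holds,*
$$\max\{\mathfrak R^{\rm down},\mathfrak R^{\rm sw}\}\le\mathfrak R_{\rm B}+(D+2)\Big(52Kn+434\frac{T\rho(n)}n+12\sqrt{T\rho(T)}+\frac{138KTn^{-\zeta}}{1-2^{-\zeta}}\Big).$$

*(ii) For every upstream policy,*
$$\max\{\mathfrak R^{\rm down},\mathfrak R^{\rm sw}\}\le\mathfrak R_{\rm B}+(D+2)\Big(55Kn+440\frac{T\,\mathfrak R^{\rm up}}n\Big).$$

For the rest of this section, $T\ge K^2$, the downstream rewards are 1-sub-Gaussian, and `Bandit-Alg` is `MOSS`. On $k$ such arms, the regret of `MOSS` is at most $39\sqrt{kT}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Hence $\mathfrak R_{\rm B}\le(D+40)K\sqrt T$. When $\zeta\ge1$ we also have $Tn^{-\zeta}\le n$. In that case both regrets are $O\big((1+D)\,\Phi(n,\rho)\big)$, where
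$$\Phi(n,\rho)=Kn+\frac{T\rho(n)}n+\sqrt{T\rho(T)}.\tag{2}$$

**No knowledge of $C$ and $\kappa$.** Take $n=\lceil\sqrt T\log T\rceil$. For all fixed $K$, $C$, $\kappa\in(0,1)$ and $\zeta\ge1$, this one policy has regret at most $(12(D+2)+o(1))\sqrt C\,T^{(1+\kappa)/2}$.

**Upstream `UCB`.** Scheid et al. (2024b, Proposition 2) establish H2 for `UCB` with $\kappa=1/2$, $\zeta=2$ and $C=8\sqrt{KL}$, where $L=\log(KT^3)$. They deduce a regret of $O((K+\sqrt{KL})T^{3/4}\log T)$ for bounded $D$. With $n$ as in Corollary 1 below, Theorem 1 gives
$$O\big((KL)^{1/4}T^{3/4}+L^{1/3}(KT)^{2/3}\big).$$
Up to logarithms, the horizon needed for a nontrivial guarantee drops from $K^4$ to $K^2$.

### 3.2 Optimality of the procedure

Let $W_{\rho,\zeta}(\Pi)$ be the supremum of $\mathfrak R^{\rm down}$ for a downstream policy $\Pi$. The supremum runs over games with all means in $[0,1]$ and 1-sub-Gaussian downstream rewards, and over upstream policies satisfying H2$(\rho,\zeta)$ in that game. Let $W^\star_{\rho,\zeta}=\inf_\Pi W_{\rho,\zeta}(\Pi)$, where $\Pi$ may depend on $\rho$ and $\zeta$.

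**Example 1 (continued).** Each offer below $1/2$ costs the downstream firm a round of pollution. With a regret of order $Kn$, it can afford about $n$ such offers per process. Now suppose that one process is cheaper by $\rho(n)/n$. The upstream firm can refuse all those offers without violating H2, and is then overpaid until the end.

This example explains the first two terms of (2). The next result shows that no policy escapes any of the three.

**Theorem 2.** *For every downstream policy $\Pi$ there is an integer $n\ge\sqrt T$ such that, for all moduli with $\rho(1)\ge1$ and all $\zeta>0$,*
$$W_{\rho,\zeta}(\Pi)\ge\tfrac1{70}\min\{T,\Phi(n,\rho)\}.$$
*Consequently, for a universal constant $c$,*
$$W_{\rho,\zeta}(\mathtt{CLEAR}(n))\le c\,W_{\rho,\zeta}(\Pi)\quad\text{simultaneously for all such }\rho\text{ and all }\zeta\ge1 .$$

**Corollary 1.** *Let $\rho(t)=Ct^\kappa$ with $C\ge1$ and $\kappa\in[0,1)$, and let $\zeta\ge1$. Up to universal constants,*
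$$W^\star_{\rho,\zeta}\asymp\min\Big\{T,\ K\sqrt T+K^{\frac{1-\kappa}{2-\kappa}}(CT)^{\frac1{2-\kappa}}+\sqrt C\,T^{\frac{1+\kappa}2}\Big\}.$$
*This rate is attained by `CLEAR`$(n)$ with $n=\lceil\max\{\sqrt T,(CT/K)^{1/(2-\kappa)}\}\rceil$.*

When $C$ and $\kappa$ are known, a variant with a constant premium gives sharper asymptotics for every $\zeta$.

**Theorem 3.** *Fix $K$, $C\ge1$, $\kappa\in[0,1)$ and $\zeta>0$, and let $\rho(t)=Ct^\kappa$. As $T\to\infty$,*
$$W^\star_{\rho,\zeta}\ge\max\big\{(2-o(1))\sqrt C\,T^{\frac{1+\kappa}2},\ T^{1-\zeta}\big\},$$
$$W^\star_{\rho,\zeta}\le2\sqrt C\,T^{\frac{1+\kappa}2}+O\big(T^{\frac{1+\kappa}2}(\log T)^{-\kappa/2}+T^{1-\zeta}(\log T)^{1+\zeta}\big).$$
*The minimax exponent is therefore $\max\{(1+\kappa)/2,1-\zeta\}$. If $\kappa>0$ and $\zeta>(1-\kappa)/2$, then $W^\star_{\rho,\zeta}=(2+o(1))\sqrt C\,T^{(1+\kappa)/2}$.*

**Influence of the confidence level.** For any $\alpha$, the exponent in (1) is at least $\max\{(1+\kappa)/2,1/(1+\zeta)\}$. Theorem 3 lowers it whenever $\zeta<(1-\kappa)/(1+\kappa)$. For $\kappa=1/2$ and $\zeta=1/4$, it goes from $4/5$ to $3/4$.

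**Scope of the lower bounds.** They concern the whole black-box class covered by (1), and the upstream players that we construct use their own means. They do not exclude faster rates against a particular algorithm such as `UCB`.

### 3.3 Consequences for welfare efficiency

**Corollary 2.** *Assume H1.*

*(a) `CLEAR`$(\lceil\sqrt T\rceil)$ is welfare efficient against every upstream player who satisfies H2 for some fixed modulus $\rho(t)=o(t)$ and some $\zeta>0$.*

*(b) Suppose only that $\mathfrak R^{\rm up}\le R$ for a known $R\ge1$. With $n=\lceil\max\{\sqrt T,\sqrt{TR/K}\}\rceil$, both regrets are $O((1+D)(K\sqrt T+\sqrt{KTR}))$. Every policy has worst-case downstream regret $\Omega(\min\{T,K\sqrt T+\sqrt{KTR}\})$ on this class.*

*(c) Let $K\ge3$. For every sequence of downstream policies, there are a game and a sequence of upstream policies such that $\sum_tg_t=o(T)$ against all offers, yet $\mathfrak R^{\rm sw}\ne o(T)$.*

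The online Coase theorem thus survives the loss of either the known rate or the guarantee on windows, but not the loss of both.

## 4 Related work

The closest work is Scheid et al. (2024b). The model, the batched tests and the reduction to a shifted bandit instance are theirs. They build on principal-agent bandits with informed agents (Dogan et al., 2023; Scheid et al., 2024a). Extensions to trees of players (Scheid et al., 2025) and to Markov decision processes (Helou, 2026) keep a search tuned to the agent's regret exponent. Liu and Ratliff (2025) obtain regrets $\tilde O(\sqrt T)$ and $\tilde O(T^{2/3})$ for agents who maximize empirical means, without and with random exploration. Their behavioral model and benchmark differ from ours.

For a principal who knows the utilities, Lin and Chen (2024) show that an agent with regret $R$ can cost her order $\sqrt{TR}$. The balance between premium and refusals behind the last term of (2) is therefore known. Zhang et al. (2025) learn unknown utilities by paying no-regret agents. They steer at an average rate $T^{-1/4}$, up to polynomial factors in the size of the game, and show that precision $\varepsilon$ requires order $C^2/\varepsilon^2$ rounds. Yorulmaz and Başar (2026) avoid logarithmic factors in estimation by shrinking a bracket with geometrically growing batches, whose lengths depend on $C$. Step 2 of `Search` uses the same device. Our audits and raises make the knowledge of $C$ unnecessary, and Theorem 2 identifies the cost of not knowing it.

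Several other ingredients have precedents. Golrezaei et al. (2021) run a batched price search against adaptive buyers. Checking the endpoints of an interval goes back to Feige et al. (1994), and related checks appear in corruption-robust pricing (Zuo, 2023; Kalupahana et al., 2026). There the budget counts wrong answers, whereas here a wrong answer near the threshold is almost free. Lower bounds in which one type imitates another appear in Amin et al. (2013) and Güçlü et al. (2026). Bogunovic et al. (2021) show that an unknown corruption budget has a price, and Hadiji (2019) describes adaptation to unknown smoothness through a one-parameter family of optimal rates.

## 5 Conclusion

Efficient bargaining does not require knowing how fast the other party learns, as long as his regret is sublinear on windows. For $\zeta\ge1$, the function $\Phi$ describes all achievable worst-case downstream guarantees up to universal constants. We leave open the finite-horizon trade-off for $\zeta<1$, and the best leading constant when $C$ and $\kappa$ are unknown.

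## Appendix A: Analysis of the Search Subroutine

The definition of $g_t$ gives
$$g_t\ge\tau^\star_{\tilde a_t}-\tau(t)\ \text{ on acceptance},\qquad g_t\ge\tau(t)-\tau^\star_{\tilde a_t}\ \text{ on refusal}.\tag{3}$$
The *loss* of a set of rounds is the sum of $g_t$ over these rounds.

**Lemma 1.** *Suppose that $\mathtt{Test}(a,p,\ell)$ has loss $\Gamma$. If it returns yes, then $\tau^\star_a\le p+2\Gamma/\ell$. If it returns no, then $\tau^\star_a\ge p-2\Gamma/\ell$.*

*Proof.* At least $\ell/2$ rounds agree with the answer. Apply (3) to these rounds and $g_t\ge0$ to the others. ∎

**Lemma 2.** *Assume H1, and consider an epoch with $m=m_i$ and $\eta=\eta_i\le1/16$.*

1. *Its tests have deterministic lengths, each at most $m$. There are at most $K(3+4\ln\frac1{2\eta})\le K/\eta$ tests, which take at most $7Km$ rounds in total. All estimates lie in $[0,1]$.*
2. *If every test has loss at most $m\eta/4$, then $\max_a|\hat\tau_a-\tau^\star_a|\le\eta$ and all audits pass.*
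3. *If all audits pass and every audit test has loss at most $rm$, then $\max_a|\hat\tau_a-\tau^\star_a|\le2\eta+2r$.*

*Proof.* (1) The loop uses the deterministic values $w=\frac12(\frac34)^k>\eta$. Hence $\lceil m\eta/w\rceil\le m$ and $\sum\eta/w\le4$. Since $m\eta/w\ge2Km^2/T\ge4$, rounding up multiplies each length by at most $5/4$. For each arm, the loop thus takes at most $5m$ rounds, and the audit takes $2m$.

The number of tests per arm is at most $3+\log_{4/3}\frac1{2\eta}\le3+4\ln\frac1{2\eta}$. Since $\ln x\le x/e$, this is at most $(3/16+2/e)/\eta\le1/\eta$.

Each update replaces $[p-w,p+w]$ by $[p-w,p+w/2]$ on *yes* and by $[p-w/2,p+w]$ on *no*. These intervals are nested in $[0,1]$.

(2) Initially $\tau^\star_a\in[p-w,p+w]$. Each test of the loop has $2\Gamma/\ell\le w/2$, so Lemma 1 preserves this inclusion. At the end, $|p-\tau^\star_a|\le\eta$. In the audit, $2\Gamma/\ell\le\eta/2$. A *no* at $p+2\eta$ would give $\tau^\star_a\ge p+3\eta/2$, and a *yes* at $p-2\eta>0$ would give $\tau^\star_a\le p-3\eta/2$. Both are impossible.

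(3) Apply Lemma 1 to the two audit tests. If $p\le2\eta$, the lower bound follows instead from $\tau^\star_a\ge0$. ∎

If epoch $i$ is run, its tests therefore start at deterministic times, and it ends by round
$$7K(m_0+\dots+m_i)\le14\eta_iT\le7T/8.\tag{4}$$
Stage $j\ge1$ starts only after at least $m_j$ refusals, so $\varepsilon_j\le1$. If stage 0 is reached, then $\varepsilon_0\le\eta_0\le1/16$. All offers of `CLEAR` thus lie in $[0,2]$.

Stages end at random times, whereas H2 concerns fixed windows. The next lemma connects the two. A *block* is a test or a stage.

**Lemma 3.** *Assume H2$(\rho,\zeta)$ and fix $s\ge0$, $t\ge1$ with $s+t\le T$. Let $\Gamma_{s,t}$ be the loss of the rounds of $\{s+1,\dots,s+t\}$ that lie in the block containing round $s+1$, or $0$ if there is no such block. Then $\mathbb P(\Gamma_{s,t}>\rho(t))\le t^{-\zeta}$.*

*Proof.* The block containing round $s+1$ uses one price list, which is determined by the end of round $s$. Consider the policy that follows `CLEAR` until this block ends and then repeats its last offer. If `CLEAR` has already given up, this policy keeps offering zero. H2 applies to it on the given window. When the two policies are driven by the same randomness, their trajectories agree until the block ends. Since $g_l\ge0$, the loss of the window under the modified policy is at least $\Gamma_{s,t}$. ∎

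## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1

Let $I$ be the index at which the first phase ends, either by passing all audits or by giving up. If the second phase is reached, let $\xi=\max_a|\hat\tau_a-\tau^\star_a|\le1$, let $J$ be the number of stages that reach their quota of refusals, and let $\bar\varepsilon=\varepsilon_J$. Otherwise set $\xi=\bar\varepsilon=0$.

**Step 1: decomposition.** Any round contributes at most $D+2$ to either regret. At most $16\eta_IT$ rounds lie outside the second phase. This follows from (4) if that phase is reached, and from $\eta_I>1/16$ otherwise.

The second phase has at most $\sum_{j\le J}2m_j\le4T\bar\varepsilon$ refusals, each contributing at most $D+1$. For an accepted round of that phase, set
$$\hat\Delta_t=\max_{a,b}\{v^{\rm down}(a,b)-\hat\tau_a\}-\big(v^{\rm down}(\tilde a_t,B_t)-\hat\tau_{\tilde a_t}\big)\ge0 .$$
This round contributes at most $\hat\Delta_t+\xi+\bar\varepsilon$ to $\mathfrak R^{\rm down}$ and at most $\hat\Delta_t+2\xi$ to $\mathfrak R^{\rm sw}$.

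Acceptance is decided before the round's rewards are drawn, and each recommendation is kept until it is accepted. Conditionally on the first phase, the accepted rounds thus form an initial segment of an ordinary run of `Bandit-Alg` on the shifted instance. Extend this run to $T$ pulls with fresh samples. Gaps are nonnegative, so $\mathbb E\sum\hat\Delta_t\le\mathfrak R_{\rm B}$. Therefore
$$\max\{\mathfrak R^{\rm down},\mathfrak R^{\rm sw}\}\le\mathfrak R_{\rm B}+(D+2)\,T\,\mathbb E[16\eta_I+\xi+4\bar\varepsilon].\tag{5}$$

**Step 2: pathwise bounds.** For $r,R\ge0$, possibly random, define three families of events.

- $F_i$: epoch $i$ is run and one of its tests has loss above $rm_i$.
- $V_i$: epoch $i$ is run and one of its audit tests has loss above $rm_i$.
- $S_j$: for some multiple $s\le T-m_j$ of $m_j$, round $s+1$ lies in stage $j$, and the loss from that round to the end of the stage exceeds $R$.

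If $I\ge1$, an audit failed in epoch $I-1$. By Lemma 2(2), either $F_{I-1}$ holds or $\eta_{I-1}<4r$. Together with Lemma 2(3), this gives
$$\eta_I\le\eta_0+8r+2\sum_i\eta_i\mathbf 1_{F_i},\qquad \xi\le2\eta_I+2r+\sum_i\mathbf 1_{V_i}.\tag{6}$$

Next we show that
$$\bar\varepsilon\le\varepsilon_0+4\xi+2\sqrt{2R/T}+2\sum_j\varepsilon_j\mathbf 1_{S_j}.\tag{7}$$
This is immediate unless the second phase is reached, $J\ge1$, and $j=J-1$ satisfies $\varepsilon_j\ge2\xi$. In that case, by (3), each refusal of stage $j$ has $g_t\ge\varepsilon_j/2$. Let $\sigma$ be the round preceding the stage, and let $s$ be the least multiple of $m_j$ with $s\ge\sigma$. Fewer than $m_j$ rounds of the stage precede round $s+1$, so at least $m_j$ of its $2m_j$ refusals occur from that round on. Thus round $s+1$ lies in the stage, $s\le T-m_j$, and the loss from there is at least $m_j\varepsilon_j/2=T\varepsilon_j^2/2$. Either $S_j$ holds or $\varepsilon_j\le\sqrt{2R/T}$. Since $\bar\varepsilon=2\varepsilon_j$, (7) follows.

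Substituting (7) and then (6), and using $4\varepsilon_0\le2\eta_0$, we obtain
$$16\eta_I+\xi+4\bar\varepsilon\le52\eta_0+434r+12\sqrt{R/T}+\sum_i\big(100\eta_i\mathbf 1_{F_i}+17\cdot\mathbf 1_{V_i}+8\varepsilon_i\mathbf 1_{S_i}\big).\tag{8}$$

**Step 3: proof of (i).** Take $r=\rho(n)/n$ and $R=\rho(T)$, so that $rm_i\ge\rho(m_i)$. Apply Lemma 3 with $t=m_i$ at the deterministic start of each test of epoch $i$. These windows fit in the horizon, by (4) and $m_i\le T/32$. Lemma 2(1) and a union bound give
$$\mathbb P(F_i)\le(K/\eta_i)\,m_i^{-\zeta},\qquad\mathbb P(V_i)\le2Km_i^{-\zeta}.$$
For $S_j$ there are at most $T/m_j=1/\varepsilon_j$ values of $s$. Lemma 3 with $t=T-s\ge m_j$ gives $\mathbb P(S_j)\le m_j^{-\zeta}/\varepsilon_j$. The sum in (8) thus has expectation at most
$$(134K+8)\sum_im_i^{-\zeta}\le\frac{138Kn^{-\zeta}}{1-2^{-\zeta}}.$$
Inserting (8) in (5) proves (i).

**Step 4: proof of (ii).** Take $R=\sum_tg_t$ and $r=R/n$. None of the events $F_i,V_i,S_i$ can then occur. Moreover $12\sqrt{TR}\le6n+6TR/n\le3Kn+6TR/n$. Now (5) and (8) give (ii). ∎

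### B.2 Proof of Theorem 2

We use two constructions. In both, rewards are deterministic, with $v^{\rm down}(1,\cdot)=0$ and $v^{\rm down}(a,\cdot)=1$ for $a\ge2$. The upstream player accepts every offer on arm 1, and plays arm 1 whenever he refuses.

**Lemma 4.** *Let $v^{\rm up}\equiv1$, let $M\ge2$ be an integer, let $\varepsilon\in(0,1/2]$, and set $h=2\varepsilon(1-1/M)$. There is an upstream policy such that, against all offers, any $t$ consecutive rounds have loss at most $\varepsilon^2t+\varepsilon(M-1)$, and $\mathfrak R^{\rm down}\ge T(h-h^2/4)$.*

*Proof.* Here $\mu^\star=1$. Let $p_k=2\varepsilon(k-1)/M$ and $q_k=h-p_k$. For $1\le k\le M-1$, an offer has *type* $k$ if its arm is not 1 and its price lies in $[p_k,p_{k+1})$. He refuses the $l$-th offer of type $k$ exactly when $\lceil lq_k\rceil>\lceil(l-1)q_k\rceil$. He accepts all other offers, at no loss.

A window with $t_k$ offers of type $k$ contains at most $q_kt_k+1$ refusals of this type, each with loss at most $p_{k+1}$. Since $q_k+p_{k+1}=2\varepsilon$, we have $q_kp_{k+1}\le\varepsilon^2$. Also $\sum_{k=1}^{M-1}p_{k+1}=\varepsilon(M-1)$. This proves the first claim.

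An offer without a type costs her at least $p_M=h$. Among the offers of type $k$, a fraction at least $q_k$ is refused, at cost 1 each, and the others cost at least $p_k$. Their average cost is at least $q_k+(1-q_k)p_k=h-p_kq_k\ge h-h^2/4$. ∎

For the second construction, let $\mathsf G_0$ be the game of Example 1, where $v^{\rm up}(1)=1$ and $v^{\rm up}(a)=1/2$ for $a\ge2$. An offer on $a\ge2$ is *low* if its price is below $1/2$. In $\mathsf G_0$ he refuses exactly the low offers, which is a best response. Let $L_a$ be the number of low offers on $a$, and write $\mathbb E_0,\mathbb P_0$ for this game. Every round contributes a nonnegative amount to both regrets, and a low offer contributes $1/2$. Hence, in $\mathsf G_0$,
$$\sum_{a\ge2}\mathbb E_0L_a\le2\min\{\mathfrak R^{\rm down},\mathfrak R^{\rm sw}\}.\tag{9}$$

For $a\ge2$, an integer $n\ge1$ and $\varepsilon\in(0,1/2]$, define $\mathsf G_a$ by raising $v^{\rm up}(a)$ to $1/2+\varepsilon$. In $\mathsf G_a$ he refuses the first $n$ low offers on $a$. He accepts later low offers on $a$ exactly when their price is at least $1/2-\varepsilon$. He treats all other offers as in $\mathsf G_0$.

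**Lemma 5.** *In $\mathsf G_a$, any $t$ rounds have loss at most $\varepsilon\min\{t,n\}$. If $N_a$ counts the rounds with $A_t=a$, the regrets in $\mathsf G_a$ satisfy*
$$\mathfrak R^{\rm down}\ge\varepsilon T\,\mathbb P_0(L_a\le n),\qquad\mathfrak R^{\rm sw}\ge\varepsilon\,\mathbb E_0\big[(T-N_a)\mathbf 1_{\{L_a\le n\}}\big].$$

*Proof.* He best responds except possibly on the first $n$ low offers on $a$, each of which has loss at most $\varepsilon$.

In $\mathsf G_a$ we have $\mu^\star=1/2+\varepsilon$. He never plays an arm $a'\ge2$ for less than $\tau^\star_{a'}$, so all summands of both regrets are nonnegative. Run $\mathsf G_0$ and $\mathsf G_a$ with the same downstream randomness. On the event that $L_a\le n$ in $\mathsf G_0$, her two histories coincide. On this event her utility is at most $1/2$ in every round, and every round with $A_t\ne a$ loses at least $\varepsilon$ of welfare. ∎

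*Proof of Theorem 2.* Write $W=W_{\rho,\zeta}(\Pi)$. Let $G$ be the worst-case downstream regret of $\Pi$, over the same games, against upstream players who always have $g_t=0$. Then $G\le W$, and $G$ does not depend on $\rho$ or $\zeta$. If $G\ge T$, any $n$ works, so assume $G<T$.

**First term.** Take $v^{\rm up}$ constant and let him accept every offer. She then faces a bandit with $K^2$ arms, and payments only add to her regret. With $k\ge2$ unit-variance Gaussian arms, means in $[0,1]$ and $T\ge k-1$, every policy has worst-case regret at least $\sqrt{(k-1)T}/27$ (Lattimore and Szepesvári, 2020, Theorem 15.2). Thus $G\ge K\sqrt T/32$. Set $n=\lceil32G/K\rceil$. Then $n\ge\sqrt T$ and $W\ge G\ge Kn/64$.

**Second term.** By (9), some $a\ge2$ has $\mathbb E_0L_a\le2G/(K-1)\le n/8$, so $\mathbb P_0(L_a\le n)\ge7/8$. Take $\varepsilon=\min\{1/2,\rho(n)/n\}$ in Lemma 5. The two monotonicity properties of a modulus give $\varepsilon\min\{t,n\}\le\rho(t)$, so H2 holds. Hence $W\ge\frac7{16}\min\{T,T\rho(n)/n\}$.

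**Third term.** Take $M=2$ and $\varepsilon=\frac12\min\{1,\sqrt{\rho(T)/T}\}$ in Lemma 4. For $t\le T$, the loss of a window is at most $\rho(t)/4+1/2\le\rho(t)$, so H2 holds. Since $h=\varepsilon\le1/2$, we get $W\ge\frac7{16}\min\{T,\sqrt{T\rho(T)}\}$.

Adding the three bounds gives $\min\{T,\Phi(n,\rho)\}\le(64+32/7)W\le70W$. The second assertion follows from (2) and the fact that `CLEAR` has regret at most $3T$ when $D\le1$. ∎

### B.3 Proof of Corollary 1

Let $n_\star=(CT/K)^{1/(2-\kappa)}$, so that $Kn_\star=CTn_\star^{\kappa-1}$, and let $\bar n=\max\{\sqrt T,n_\star\}$. Every $n\ge\sqrt T$ satisfies $Kn+CTn^{\kappa-1}\ge K\bar n$, as one sees by comparing $n$ with $n_\star$. For $n=\lceil\bar n\rceil$, the left side is at most $3K\bar n$. Theorems 1 and 2, with the trivial bound $3T$, give the result. ∎

### B.4 Proof of Theorem 3

**Lower bounds.** Fix $M$ and apply Lemma 4 with $\varepsilon^2=(1-1/M)CT^{\kappa-1}$. For large $T$ we have $\varepsilon\le1/2$ and $\varepsilon(M-1)\le C/M$, so every window of length $t$ has loss at most $Ct^\kappa$. The regret is at least $(2-o(1))(1-1/M)^{3/2}\sqrt C\,T^{(1+\kappa)/2}$. Since $M$ is arbitrary, the first bound follows.

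In the same game, let him play arm 1 throughout with probability $T^{-\zeta}$, and accept every offer otherwise. H2 holds because $T^{-\zeta}\le t^{-\zeta}$, and her regret is at least $T^{1-\zeta}$.

**Upper bound.** Set
$$N=\lceil T/\log T\rceil,\qquad n=\lceil2\sqrt{T\rho(N)}\rceil,\qquad\varepsilon=\sqrt{\rho(T)/T}.$$
For large $T$ we have $\sqrt T\le n\le N\le T/8$, $\eta_0\le1/16$ and $\eta_0+\varepsilon\le1$. Run epoch 0 of `CLEAR`$(n)$. Whatever the audits return, continue with a single stage, which lasts until round $T$ and has premium $\eta_0+\varepsilon$. The proof of Lemma 3 and the bound $\mathbb E\sum\hat\Delta_t\le\mathfrak R_{\rm B}$ apply unchanged.

Let $\mathcal E$ be the event that every test has loss at most $\rho(N)$ and the stage has loss at most $\rho(T)$. There are $O(\log T)$ tests, and by (4) the stage lasts at least $N$ rounds. Apply Lemma 3 to the stage, and to each test with $t=N$. This gives $\mathbb P(\mathcal E^c)=O(N^{-\zeta}\log T)$.

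Since $\rho(N)\le n\eta_0/4$, Lemma 2(2) gives $\xi\le\eta_0$ on $\mathcal E$. By (3), each refusal in the stage then has loss at least $\varepsilon$. There are thus at most $\rho(T)/\varepsilon=\varepsilon T$ refusals, each costing her at most $D\le1$. Each accepted round costs her at most $\hat\Delta_t+2\eta_0+\varepsilon$, and the epoch costs at most $21Kn$. Therefore
$$\mathfrak R^{\rm down}\le2\varepsilon T+23Kn+\mathfrak R_{\rm B}+3T\,\mathbb P(\mathcal E^c).$$
We conclude with $\mathfrak R_{\rm B}\le41Kn$ and $n=O(T^{(1+\kappa)/2}(\log T)^{-\kappa/2})$. ∎

### B.5 Proof of Corollary 2

(a) With $n=\lceil\sqrt T\rceil$, every term of Theorem 1(i) is $o(T)$.

(b) The upper bound follows from Theorem 1(ii). For the lower bound, apply Theorem 2 with $\rho\equiv R$. The upstream players in its proof satisfy their loss bounds surely and against all offers, so they have $\mathfrak R^{\rm up}\le R$. Finally, $\Phi(n,\rho)\ge\max\{K\sqrt T,2\sqrt{KTR}\}$ for every $n\ge\sqrt T$.

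(c) Let $G_T$ be the welfare regret in $\mathsf G_0$ at horizon $T$. If $G_T\ne o(T)$, this game proves the claim. Otherwise take $n=\lfloor8G_T\rfloor+1=o(T)$ and $\varepsilon=1/2$. The reward distributions of $\mathsf G_2$ and $\mathsf G_3$ do not depend on $T$, and the total upstream loss in each is at most $n/2=o(T)$.

By Lemma 5 and Markov's inequality, the welfare regret in $\mathsf G_a$ is at least
$$\tfrac12\big(T-\mathbb E_0N_a-T\,\mathbb E_0L_a/n\big).$$
We have $N_2+N_3\le T$, and (9) gives $\mathbb E_0(L_2+L_3)\le n/4$. The average of this bound over $a\in\{2,3\}$ is therefore at least $3T/16$. One of the two games thus has $\mathfrak R^{\rm sw}\ge3T/16$ for infinitely many $T$. ∎
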